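# Penalized depth trimmed regression in high dimensions: unavoidable false discoveries and the cube-root rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth trimming discards the residuals that lie more than $\alpha$ MADs from their median. Zuo (2023) combined it with the elastic net penalty in order to estimate and to select variables robustly when the dimension $p$ exceeds the sample size $n$. This article asks whether the penalty still selects.

For Gaussian designs with $p$ polynomially larger than $n$ and every $\alpha>1$, it does not. Under any tuning, data-driven or not, that makes the estimator consistent, the proportion of false discoveries among the selected variables tends to one. The same holds for $\alpha=1$ if the errors have a nonzero median.

For Gaussian errors, $\alpha>1$, $s$ relevant variables and an $\ell_1$ penalty of size $\lambda$, the estimation error is $\sqrt s\,\lambda+1/(n\lambda^2)$ up to a factor $n^{o(1)}$ whenever this quantity decays polynomially. The best tuning gives the rate $(s/n)^{1/3}$, whereas the customary lasso tuning gives at best a logarithmic rate.

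**Key words and phrases:** depth trimmed residuals, penalized regression, false discovery proportion, cube-root rate, $\ell_1$-quotient property.

**Running title:** false discoveries under depth trimming

## 1 Introduction

**Penalized depth trimmed regression, the setting.** Let $Y=X\beta_0+e$, where $X$ is an $n\times p$ matrix with rows $x_i'$ and $\beta_0$ has support $S$ of size $s\ge1$. For $z\in\mathbb R^n$, let $\mathrm{Med}(z)$ be the median of its entries and $\mathrm{MAD}(z)$ their median absolute deviation from it. Fix $\alpha\ge1$ and put

$$Q(z)=\frac1n\sum_{i=1}^n z_i^2\,\mathbf 1\big(|z_i-\mathrm{Med}(z)|\le\alpha\,\mathrm{MAD}(z)\big).$$

Minimizing $Q(Y-X\beta)$ gives the least squares of depth trimmed residuals (LST) estimator of [ZZ23]. The *lst-enet* estimator of [Z23], in the version meant to select variables, minimizes

$$O(\beta)=Q(Y-X\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,\tag{1}$$

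where $\|\cdot\|$ is the Euclidean norm. The default in [Z23] is $\alpha=1$, and the later study [ZZ25] mostly uses $\alpha=3$. As in the simulation model of [Z23], there is no intercept here.

**Error rates and variable selection, the state of the art.** For Gaussian data with strong signals and $s\log p=o(n)$, the lasso with a penalty of order $\sqrt{\log p/n}$ finds $S$ exactly and has error $O_P(\sqrt{s\log p/n})$ [W09, BRT09]. It does make false discoveries when $s$ and $p$ are proportional to $n$ [SBC17]. Its rate carries over to Huber's loss [DT19] and, up to logarithms, to smooth nonconvex losses [MBM18].

Much less is known for trimmed criteria. Breakdown points are studied in [ACG13] and [Z23], and error bounds for rank-based trimming in [Z25]. The prediction bound for (1) in Theorem 5.1 of [Z23] is of order at least $p/\sqrt n$ for the designs considered here, so it gives no rate when $p>n$. We know of no result on which variables (1) selects.

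The closest work concerns other discontinuous criteria. These often give cube-root rates in fixed dimension [KP90]. For the maximum score criterion with $p>n$, [MBR19] penalize the model size, and [FNZ19] smooth the loss before adding an $\ell_1$ penalty. A cube-root law also holds for maximum $\ell_1$-margin classifiers [SDY22]. Criterion (1) is different in that an $\ell_1$ penalty acts directly on a loss with jumps, located at points that depend on the residuals.

This raises three questions. **(i)** Can (1) be tuned to estimate and select at once? **(ii)** How does its error depend on the tuning? **(iii)** What is the best rate it can reach?

This article answers them by proving (i) a trade-off between estimation error and true discoveries, valid for all tunings simultaneously; (ii) matching upper and lower bounds on the error along the regularization path; and (iii) that the best rate is $(s/n)^{1/3}$.

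Section 2 treats selection, Section 3 treats estimation, and Section 4 discusses the scope of the results. The Appendix contains the proofs.

## 2 Variable selection by the penalized LST

**Solutions and assumptions**

The existence proof in [Z23] relies on the continuity of $Q$, asserted in Lemma 2.2 of [ZZ23]. However, $Q$ is not continuous. For $t\ge1$,

$$Q(-1,0,t)=\{1+t^2\,\mathbf 1(t\le\alpha)\}/3.$$

We therefore do not assume that the infimum of (1) is attained.

**Definition.** A *solution* is any $\hat\beta$ with $O(\hat\beta)\le\inf O+1/n$. Its support is denoted by $\hat S$. ∎

Every exact minimizer is a solution. The following is assumed throughout.

**(A1)** The entries of $X$ are i.i.d. $N(0,1)$. The errors are i.i.d. and independent of $X$, with a fixed distribution $F$ that has a positive Lipschitz density. The ratio $\log p/\log n$ stays in a compact subset of $(1,\infty)$, and $s=n^{\nu+o(1)}$ with $0\le\nu<1$. The nonzero $|\beta_{0j}|$ lie between two positive constants.

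Positive constants $c,C$ may depend on $\alpha$ and on the quantities in (A1), and $n$ is taken sufficiently large.

**A general result on false discoveries**

**Theorem 2.1** Suppose that $\alpha>1$, or that $\alpha=1$ and $F$ has a nonzero median. With probability at least $1-2/n$, for all $\lambda_1,\lambda_2\ge0$ and all solutions,

$$\frac{|\hat S\cap S|}{\max(|\hat S|,1)}\le C\Big\{\|\hat\beta-\beta_0\|^2+\Big(\frac{s\log p}{n}\Big)^{1/3}\Big\}.$$

Hence, under any tuning rule for which $\|\hat\beta-\beta_0\|\to0$ in probability, the false discovery proportion $|\hat S\setminus S|/|\hat S|$ tends to one in probability.

**Proof:** see the Appendix. ∎

The proof uses the $\ell_1$-quotient property of Gaussian matrices, due to Gluskin [G89] and Wojtaszczyk [W10], in the following form.

**Lemma 2.1** Let $G$ be an $N\times p'$ standard Gaussian matrix, with $n^{c}\le N\le n$ and $p/2\le p'\le p$. With probability at least $1-e^{-cN}$, every $v\in\mathbb R^N$ equals $Gu$ for some $u$ with

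$$\|u\|_1\le\frac{(1+o(1))\|v\|}{\sqrt{2\log(p/N)}},\qquad \|u\|\le\frac{C\|v\|}{\sqrt N}.$$

**Proof:** see the Appendix. ∎

**Remarks 2.1**

**(i)** The mechanism is as follows. Pushing a layer of residuals of width $h$ across the trimming boundary lowers $Q$ by an amount of order $h$. By Lemma 2.1, irrelevant variables can do the pushing at a penalty of order $\lambda_1h^{3/2}\sqrt{n/\log p}$. Thin layers are therefore always worth removing.

**(ii)** The theorem covers contaminated errors such as $(1-\varepsilon)N(0,1)+\varepsilon N(20,1)$ with $\varepsilon>0$, for every $\alpha\ge1$.

**(iii)** The two sparsity measures of [Z23] cannot detect the effect. A consistent estimate with at most $n$ nonzero coordinates eventually misses no relevant variable. It also sets a fraction at least $1-n/(p-s)\to1$ of the irrelevant ones to zero.

## 3 Estimation error along the regularization path

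In this section $e_i\sim N(0,1)$, $\alpha>1$, $\lambda_2=0$ and $\lambda=\lambda_1$. Other error variances reduce to this case by rescaling. With $\phi,\Phi$ the standard normal density and distribution function, put $q=\Phi^{-1}(3/4)$, $a=\alpha q$ and

$$c_\alpha=\int_{-a}^ax^2\phi(x)\,dx,\qquad K^3=12a^6\phi(a)^2\Big(1+\alpha^{3/2}\sqrt{\phi(a)/\phi(q)}\Big)^2.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

**The two phases**

**Theorem 3.1** Let $\lambda=n^{-\ell+o(1)}$ with $\nu/2<\ell<1/2$. W.o.p. every solution satisfies the following.

(i) If $\ell<(2+\nu)/6$, then

$$\|\hat\beta-\beta_0\|=(1+o(1))\frac{\sqrt s\,\lambda}{2c_\alpha}.$$

(ii) If $\ell\ge(2+\nu)/6$, then

$$\|\hat\beta-\beta_0\|=\frac{n^{o(1)}}{n\lambda^2},\qquad \|\hat\beta_{S^c}\|_1=(1+o(1))\frac{16K^3}{27}\,\frac{\log(p\lambda^2)}{n\lambda^3}.$$

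**Proof:** see the Appendix. ∎

The constant $K$ comes from a deterministic inequality. Write $F_z$ for the empirical distribution function of $z$, and $d_K(z,F)=\sup_t|F_z(t)-F(t)|$.

**Lemma 3.1** If $d_K(z,\Phi)\le\varepsilon$ and $\|w\|\le\omega\sqrt n$, then

$$d_K(z+w,\Phi)\le\varepsilon+2\omega^{2/3},\qquad Q(z+w)\ge c_\alpha-K\omega^{2/3}-C(\varepsilon+\omega).$$

**Proof:** see the Appendix. ∎

**Remarks 3.1**

**(i)** Shrinkage dominates in the first phase and overfitting in the second. They meet at $\lambda=(n\sqrt s)^{-1/3}$, where the error is $n^{o(1)}(s/n)^{1/3}$. Even there, the false coefficients have $\ell_1$ norm of order $\sqrt s\log n$.

**(ii)** The upper bound is the delicate part. Overfitting lowers $O$ by about $1/(n\lambda^2)$, which near the best tuning far exceeds the squared error. The usual comparison of $O(\hat\beta)$ with $O(\beta_0)$ therefore gives only the rate $(s/n)^{1/4}$. Lemma A.4 shows that the gain from overfitting can hardly be increased by the choice of the largest coordinates of $\beta$. This gain then cancels in a comparison with another overfitted vector.

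**The best tuning**

Among vectors with the same fitted values, one of least $\ell_1$ norm has at most $n$ nonzero coordinates. Solutions with $|\hat S|\le n$ thus always exist.

**Theorem 3.2** Fix $\varepsilon,C_0>0$. W.o.p. the following hold for all $\lambda\ge0$ and all solutions with $|\hat S|\le n$.

(i) $\|\hat\beta-\beta_0\|\ge n^{-\varepsilon}(s/n)^{1/3}$.

(ii) If $\lambda\le C_0\sqrt{\log p/n}$, then $\|\hat\beta-\beta_0\|\ge c/\sqrt{\log n}$, where $c$ also depends on $C_0$.

**Proof:** see the Appendix. ∎

**Remarks 3.2**

**(i)** The bound is uniform in $\lambda$, so neither cross-validation nor an oracle choice improves the exponent $1/3$.

**(ii)** Logarithmic rates are known for minimum $\ell_1$-norm interpolation of noisy data [CL21, WDY21], and the proof of (ii) borrows the idea that a sparse vector cannot hide much noise. Under depth trimming, the logarithmic barrier already appears at the penalty that is optimal for the lasso.

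## 4 Concluding discussions

For $\alpha>1$ the nonzero coordinates of a solution should not be read as selected variables. The penalty should be polynomially larger than the lasso's, and selection needs a further step. For example, thresholding a consistent solution at half the smallest signal recovers $S$.

**Scope.** The results are asymptotic and concern the estimator defined by (1). The approximate algorithm of [Z23] examines a limited number of subsamples and need not return a solution, so they do not contradict the simulations reported there.

**Future possible work.** We have not treated $\alpha=1$ with errors of median zero, where the gain of order $h$ in Remarks 2.1(i) vanishes. Intercepts, correlated designs and the factor $n^{o(1)}$ in Theorem 3.1(ii) are also left aside.

## Appendix: proofs of main results

Put $L=\log n$ and $\hat\delta=\hat\beta-\beta_0$. The residual vector at $\beta_0+\delta$ is $e-X\delta$. All proofs remain valid with the tolerance $2/n$ in place of $1/n$.

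When half of the entries of $z$ coincide, [Z23] resets the MAD to one. This convention makes no difference below, since at such vectors we use only $Q\ge0$ and $Q(\kappa z)\le\kappa^2Q(z)$ for $\kappa\ge1$.

**Lemma A.1** If $d=d_K(z,F)\le c$, then $Q(z)$, $\mathrm{Med}(z)$, $\mathrm{MAD}(z)$ and the middle order statistics defining the last two are within $Cd$ of the corresponding values for $F$.

**Proof:** The density is bounded, and bounded below on compact sets. Hence $F_z$ crosses $1/2$ within $Cd$ of the median of $F$, and the same argument applies to the absolute deviations. The trimming interval thus moves by at most $Cd$. On that interval, integration by parts gives $|\int x^2\,d(F_z-F)|\le Cd$. ∎

**Lemma A.2** Let $L'\in\{L,L^2\}$. With probability at least $1-e^{-L'}$, for all $1\le k\le n$ and all Boolean combinations $B$ of two sets $\{(x,e):e-x'\delta\le t\}$ with $k$-sparse $\delta$,

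$$|P_nB-PB|\le C\big(\sqrt{PB\cdot kL'/n}+kL'/n\big).$$

Here $P_n$ is the empirical measure of the $(x_i,e_i)$.

**Proof:** The relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1] give this bound with probability $1-\gamma$, with $kL'$ replaced by $\log(8\mathcal S/\gamma)$. Here $\mathcal S$ is the shatter coefficient on $2n$ points, which is at most $(np)^{Ck}$. Take $\gamma=e^{-L'}/n$ and sum over $k$. ∎

### Proof of Lemma 2.1

Define $t$ by $2p'\Phi(-t)=NL^2$, so that $t\sim\sqrt{2\log(p/N)}$. For a fixed unit vector $x$, $P(\|G'x\|_\infty\le t)\le e^{-NL^2}$.

The unit sphere has a $1/n$-net of size at most $(3n)^N$. All columns of $G$ have norm at most $2\sqrt n$, except with probability $pe^{-n/2}$. Hence $\|G'x\|_\infty\ge(t-1)\|x\|$ for all $x$. By duality, $\min\{\|u\|_1:Gu=v\}\le\|v\|/(t-1)$.

The second bound follows from [RWY10, Theorem 1]: with probability $1-Ce^{-cN}$, all $u$ satisfy $\|Gu\|\ge\sqrt N\|u\|/4-9\sqrt{\log p'}\,\|u\|_1$. ∎

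### Proof of Theorem 2.1

Work on the events of Lemma A.2 with $L'=L$ and of Lemma 2.1 with $G=X_{S^c}$. Put

$$k=|\hat S|,\qquad d=\sqrt{kL/n},\qquad \rho=\|\hat\delta\|+\sqrt d,\qquad \bar\lambda=\lambda_1+\lambda_2.$$

We may assume that $\|\hat\delta\|$ is below a small constant. Then $S\subset\hat S$, $\hat\delta$ is $k$-sparse, and the quantity to bound is $s/k$. We may also assume that $d$ is below a small constant, since otherwise $s/k\le CsL/n$.

**(i)** *A small error forces $\bar\lambda\sqrt s\le C\rho$.*

Let $\delta$ be $k$-sparse with $\|\delta\|\le2\rho$. Since $x'\delta$ is centered and the error density is Lipschitz, the distribution function of $e_1-x_1'\delta$ is within $C\rho^2$ of $F$. By Lemmas A.1 and A.2, $Q(e-X\delta)$ is within $C\rho^2$ of its value at $F$.

Now shrink each $\hat\beta_j$, $j\in S$, toward zero by $\rho/\sqrt s$. This changes $Q$ by at most $C\rho^2$ and lowers the penalty by at least $c\bar\lambda\rho\sqrt s$. As $\hat\beta$ is a solution and $\rho^2\ge1/n$, the claim follows.

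**(ii)** *A small support forces $\bar\lambda\sqrt k\ge c$.*

Let $\mu,\sigma$ be the median and MAD of $e-X\hat\delta$. By reflection, assume $\mu\ge0$. Put $h=C_1d^2$ with $C_1$ large. By Lemma A.2, within a fixed compact set every interval of length $h'\ge h$ contains between $cnh'$ and $Cnh'$ residuals. We change the residuals by a vector $v$, with $\|v\|\le Ch\sqrt{nh}$, so that $Q$ falls by at least $ch$.

If $\alpha>1$, raise the residuals in $(\mu+\alpha\sigma-h,\mu+\alpha\sigma]$ by $2h$. By Lemma A.1 they lie beyond the order statistics that define $\mu$ and $\sigma$, so these do not change. At least $cnh$ residuals, each with square at least $c$, are newly trimmed.

If $\alpha=1$, then $\mu\ge c$. Let $j\ge cnh$ be the number of residuals in $(\mu+\sigma-h,\mu+\sigma]$. Choose $C_2$ so that $I=[\mu-\sigma-C_2h,\mu-\sigma)$ contains at least $j$ residuals. Raise those in $(\mu+\sigma-h,\mu+\sigma+C_2h]$ by $(C_2+2)h$, which preserves the median, and break ties by an arbitrarily small perturbation.

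The retained residuals are now the $\lceil n/2\rceil$ nearest to the median. The $j$ residuals above are trimmed, and at most $j$ new ones are retained, all from $I$. Up to an arbitrarily small amount, $Q$ falls by at least

$$\frac jn\big\{(\mu+\sigma-h)^2-(|\mu-\sigma|+C_2h)^2\big\}=\frac jn\{4\mu\sigma-O(h)\}\ge ch.$$

In both cases Lemma 2.1 gives $u$, supported on $S^c$, with $Xu=-v$, $\|u\|_1\le Ch\sqrt k$ and $\|u\|\le1$. Since $\|\hat\beta_{S^c}\|_\infty\le1$, passing to $\hat\beta+u$ raises the penalty by at most $3\bar\lambda\|u\|_1$. Thus $ch\le C\bar\lambda h\sqrt k+1/n$. As $h\ge L/n$, the claim follows.

Together, (i) and (ii) give $s/k\le C(\|\hat\delta\|^2+d)$. If $d$ is the larger term, then $s/k\le C\sqrt{sL/n}\sqrt{k/s}$, that is, $s/k\le C(sL/n)^{1/3}$. ∎

### Proof of Lemma 3.1

At most a fraction $\omega^{2/3}$ of the $|w_i|$ exceed $\omega^{2/3}$, which gives the first inequality.

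For the second, we may assume that $\eta=\varepsilon+\omega$ is small, because $Q\ge0$. Put $d=\varepsilon+2\omega^{2/3}$, so that $d^2=O(\eta)$. Let $\mu,\sigma$ be the median and MAD of $z'=z+w$, and put $I_1=[\mu-\sigma,\mu+\sigma]$ and $I_2=[\mu-\alpha\sigma,\mu+\alpha\sigma]$. Identifying distribution functions with measures, define

$$f_1=\phi(q),\quad f_2=\phi(a),\quad h_1=q-\sigma,\quad h_2=\frac{\Phi(I_2)-F_{z'}(I_2)}{2f_2}.$$

By Lemma A.1 and the first inequality, $\mu,h_1,h_2=O(d)$.

The function $(x^2-a^2)\mathbf 1_{I_2}$ differs from $\min(x^2-a^2,0)$ only on two intervals of length $O(d)$, and there by $O(d)$. The latter function is Lipschitz and of bounded variation. Hence $\int_{I_2}(x^2-a^2)\,d(F_{z'}-\Phi)=O(\eta)$. Expanding $\int_{I_2}x^2\,d\Phi$ now gives

$$c_\alpha-Q(z')=2a^2f_2(\alpha h_1+h_2)+O(\eta).\tag{2}$$

Let group 1 consist of the indices with $z_i\notin I_1$ and $z_i'\in I_1$. Let group 2 consist of those with $z_i\in I_2$ and $z_i'\notin I_2$. The groups are disjoint. Group $j$ contains a fraction at least $2f_jh_j-C\eta$ of all indices; for $j=1$ this uses $F_{z'}(I_1)\ge1/2$.

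For $0\le x\le Cd$, the members of group $j$ with $|w_i|\le x$ start in two intervals of length $x$ at the endpoints of $I_j$. They make up a fraction at most $2f_jx+C\eta$. With $\bar h_j=(h_j-C\eta)_+$, it follows that

$$\omega^2\ge\sum_{j=1}^2\int_0^{\bar h_j}2x\cdot2f_j(\bar h_j-x)\,dx=\tfrac23(f_1\bar h_1^3+f_2\bar h_2^3).$$

By Hölder's inequality,

$$2a^2f_2(\alpha\bar h_1+\bar h_2)\le K\big\{\tfrac23(f_1\bar h_1^3+f_2\bar h_2^3)\big\}^{1/3},\tag{3}$$

with equality for a suitable positive ratio $\bar h_1/\bar h_2$. Combine this with (2). ∎

### Two lemmas for Theorem 3.1

From now on the assumptions of Section 3 are in force. Write $A\preceq B$ if $A\le n^{o(1)}B$, with a deterministic $o(1)$ that is uniform in all other variables. Put

$$\tau=\frac1{n\lambda^2},\qquad \kappa_\delta=(1+\|\delta\|^2)^{1/2}.$$

Part (i) of the next lemma follows an idea of [MZ22], who used Gordon's inequality to control the empirical distributions of all projections of a Gaussian sample.

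**Lemma A.3** For any deterministic $t\ge0$, w.o.p. the following hold for all $\delta\in\mathbb R^p$.

(i) $e-X\delta=\kappa_\delta z+w$, where $d_K(z,\Phi)\le L/\sqrt n$ and

$$\|w\|\le\Omega(\delta):=t\|\delta\|_1+(\sqrt p\,e^{-t^2/4}+L)\|\delta\|.$$

(ii) If $D\ge2L\|\delta\|$ and $D>0$, then $\#\{i:|x_i'\delta|>D\}\le4L^2\|\delta\|_1^2/D^2$.

**Proof:** (i) Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Gordon's inequality [G85], in the form used in [TOH15], states that for compact $\mathcal K\subset\mathbb R^p\times\mathbb R^n$ and continuous $\psi=\psi(\delta,x,u)$,

$$P\Big(\min_{(\delta,x)\in\mathcal K}\max_{\|u\|=1}\{u'X\delta+\psi\}<0\Big)\le2P\Big(\min_{(\delta,x)\in\mathcal K}\max_{\|u\|=1}\{\|\delta\|g'u+h'\delta+\psi\}<0\Big).$$

No convexity is needed for this direction. Condition on $e$, put $\mathcal Z=\{z:d_K(z,\Phi)\le L/\sqrt n\}$, take

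$$\psi=u'(x-e)+\Omega(\delta)-\mathrm{dist}(x,\kappa_\delta\mathcal Z),$$

and let $\mathcal K$ increase to the whole space.

If (i) fails at $\delta$, the left-hand event occurs at $x=e-X\delta$. The right-hand event cannot occur if $e-\|\delta\|g\in\kappa_\delta\mathcal Z$ and $|h'\delta|\le\Omega(\delta)$ for all $\delta$. The first condition holds w.o.p. by the Vapnik–Chervonenkis inequality for half-planes. The second holds w.o.p. because $\|(|h|-t)_+\|$ is a 1-Lipschitz function of $h$ with mean at most $\sqrt p\,e^{-t^2/4}$.

(ii) By a union bound, w.o.p. every $k\times k$ submatrix of $X$ has operator norm at most $L\sqrt k$, for all $k\le n$. Suppose $k$ rows have $|x_i'\delta|>D$. Splitting $\delta$ into blocks of $k$ coordinates in decreasing order of modulus gives

$$D\sqrt k\le L\sqrt k\,\big(\|\delta\|+\|\delta\|_1/\sqrt k\big),$$

which implies the claim. ∎

Taking $t=L$ and applying Lemma 3.1, we have w.o.p., for all $\delta$,

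$$d_K\Big(\frac{e-X\delta}{\kappa_\delta},\Phi\Big)\le CL\Big\{n^{-1/2}+\tau^{1/3}\Big(\frac{\lambda\|\delta\|_1}{\kappa_\delta}\Big)^{2/3}\Big\}.\tag{4}$$

Up to a constant, the population objective is $\Psi(\delta)=c_\alpha\|\delta\|^2+\lambda\|\beta_0+\delta\|_1$. For $\lambda$ as in Theorem 3.1, its minimizer is $\delta^*=-\lambda\,\mathrm{sign}(\beta_0)/(2c_\alpha)$, and

$$\Psi(\delta)-\Psi(\delta^*)\ge c_\alpha\|\delta-\delta^*\|^2+\lambda\|\delta_{S^c}\|_1.\tag{5}$$

The vector $\xi=(e-X\delta^*)/\kappa_{\delta^*}$ is standard Gaussian and independent of $Z=X_{S^c}$. Define

$$V=\inf_\theta\{Q(\xi-Z\theta)+\lambda\|\theta\|_1\},\qquad v_*=\min\{v:P(V>v\mid\xi)\le e^{-L^2}\}.$$

Then $v_*\le Q(\xi)$ always, and $V\le v_*$ w.o.p.

**Lemma A.4** Let $\lambda$ be as in Theorem 3.1, and let $T$ be deterministic with $\max(\tau,n^{-1/2})\le T\preceq\tau$. W.o.p. the following holds simultaneously for all $T\le\rho\le r\le\sqrt T$ with $r\ge\|\delta^*\|$ and all $J\supset S$. If $\lambda\|\delta\|_1\le T$, $\|\delta_J\|\le r$ and $\|\delta_{J^c}\|\le\rho$, then

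$$v_*-Q\Big(\frac{e-X\delta}{\kappa_{\delta_J}}\Big)-\lambda\|\delta_{J^c}\|_1\preceq\sqrt{r|J|/n}+\tau^2+\lambda\rho.$$

**Proof:** By dyadic rounding and a union bound, we may fix $r$, $\rho$ and $k=|J|$. Put

$$\eta=L^3\sqrt{rk/n}+\tau^2,\qquad H=L\eta,\qquad \bar z=(e-X\delta)/\kappa_{\delta_J}.$$

By (4), $d_K(\bar z,\Phi)\preceq\tau$. Hence $v_*-Q(\bar z)\le Q(\xi)-Q(\bar z)\preceq\tau$, and we may assume $\eta\le\tau$. In particular $k/n\le r$.

Let $c_0$ be a small constant and $\Theta=\{\theta:\lambda\|\theta\|_1\le T,\ \|\theta\|\le\rho\}$. Let $\mathcal G$ be the event that, for every $\theta\in\Theta$,

- $d_K(\xi-Z\theta,\Phi)\preceq\tau$, and
- at most $n\eta$ rows are *bad*, meaning $|(Z\theta)_i|>c_0$.

By (4) and Lemma A.3(ii), applied to $(\xi,Z)$, the event $\mathcal G$ holds w.o.p. Therefore w.o.p. $\xi$ has three properties: $P(\mathcal G\mid\xi)\ge7/8$; $d_K(\xi,\Phi)\le L/\sqrt n$; and, by Lemma A.2, each subinterval of $[-a-3,a+3]$ of length $x\ge\eta$ contains at least $cnx$ entries of $\xi$. In steps (i) and (ii) we condition on such a $\xi$.

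Set $v=v_*-M(\eta+\lambda\rho)$, with $M=n^{o(1)}$ chosen in step (i). Angle brackets denote averages over the $n$ coordinates, so that $\langle z\le t\rangle=F_z(t)$. A *triple* is any $(\theta,\mu,\sigma)$ with $\theta\in\Theta$, $|\mu|\le c_0$ and $|\sigma-q|\le c_0$. For $\zeta\in\mathbb R^n$, $h>0$ and $z=\zeta-Z\theta$, the *defect* $\Delta_h(\zeta)$ of a triple is the largest of $0$ and

$$\tfrac12-\langle z\le\mu+h\rangle,\qquad \tfrac12-\langle z\ge\mu-h\rangle,\qquad \tfrac12-\langle|z-\mu|\le\sigma+h\rangle,$$

$$\big\langle z^2\,\mathbf 1(|z-\mu|\le\alpha\sigma-h)\big\rangle+\lambda\|\theta\|_1-v.$$

Infima of defects are taken over all triples.

**(i)** *For a suitable $M$, $P(\inf\Delta_H(\xi)<H)\le1/4$.*

We show that, after one of a few permutations of $\xi$, a triple of small defect can be turned into a point with a small objective value.

Let $n_0=\lceil4nH\rceil$. List $n_0$ entries of $\xi$ from $[a+1,a+2]$ and $n_0$ from $[-a-2,-a-1]$ in a fixed order. For $0\le j\le2n_0$, obtain $\xi^j$ by replacing the first $j$ listed entries by $-q/2$ and the other listed entries by $q/2$. Matching order statistics gives a permutation $\pi_j$, not depending on $Z$, with

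$$\|\pi_j\xi-\xi^j\|_\infty\le C_1H.$$

Indeed, ranks shift by at most $2n_0$, and only inside $[-a-2,a+2]$.

Suppose that $\mathcal G$ holds and some triple has $\Delta_H(\xi)<H$. Put $z^j=\xi^j-Z\theta$. At most $nH$ listed rows are bad. Each other listed row moves from beyond the trimming interval to within $c_0$ of its new value $\pm q/2$. Counting shows that each of the following sets contains more than half of the indices:

$$\{|z^j_i-\mu|\le\sigma+H\}\ \text{ for every }j,\qquad \{z_i^{2n_0}\le\mu+H\},\qquad \{z_i^0\ge\mu-H\}.$$

Take the least $j$ for which more than half of the entries of $z^j$ are at most $\mu+H$. Consecutive vectors $z^j$ differ in one entry, so at least $n/2-1$ entries of $z^j$ are at least $\mu-H$. Move the two largest entries below $\mu-H$ to $\mu$, and call the result $z'$. Each of the conditions $z_i'\le\mu+H$, $z_i'\ge\mu-H$ and $|z_i'-\mu|\le\sigma+H$ now holds for a strict majority.

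Next, move every entry with $\alpha\sigma-H<|z_i'-\mu|\le\alpha\sigma+C_2H$ away from $\mu$ by $C_2H$. Finally add $\pi_j\xi-\xi^j$. The outcome is $\tilde z=\pi_j\xi-Z\theta+w$, where $w$ collects the moves.

Since $d_K(z^j,\Phi)\preceq\tau$, the first two moves have length $\preceq\tau$, and the number of outward moves is $\preceq n\tau$. As $\lambda\sqrt{n\tau}=1$,

$$\lambda\|w\|\preceq\lambda\tau+H.$$

The three majorities give $|\mathrm{Med}(\tilde z)-\mu|\le(1+C_1)H$ and $\mathrm{MAD}(\tilde z)\le\sigma+2(1+C_1)H$. For $C_2$ large, every index with $|z_i'-\mu|>\alpha\sigma-H$ is therefore trimmed in $\tilde z$. Among the other indices, all but $2n_0+2$ have $\tilde z_i$ within $C_1H$ of $(\xi-Z\theta)_i$. Thus $Q(\tilde z)+\lambda\|\theta\|_1\le v+CH$.

Define

$$W(\zeta)=\inf_{\theta\in\Theta,\ w\in\mathbb R^n}\{Q(\zeta-Z\theta+w)+\lambda\|\theta\|_1+\lambda\|w\|\}.$$

We have shown that $\min_jW(\pi_j\xi)\le v':=v+M_0(\eta+\lambda\rho)$, where $M_0=n^{o(1)}$ does not depend on $M$. The rows of $Z$ are exchangeable, so each $W(\pi_j\xi)$ has the law of $W(\xi)$. If (i) were false, we would get $P(W(\xi)\le v')\ge1/(8n)$.

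Now $W(\xi)$ is $\lambda\rho$-Lipschitz in $Z$ for the Frobenius norm, because a change in $Z$ can be absorbed into $w$. By Gaussian concentration, $W(\xi)\le v'+4L\lambda\rho$ with probability at least $1-2e^{-2L^2}$. By Lemma 2.1, $V\le W(\xi)$ with probability at least $1-e^{-cn}$. Hence $v_*\le v'+4L\lambda\rho$, which is false for $M=M_0+5L$. This proves (i).

**(ii)** *Near $\xi$, a small defect is exponentially unlikely.*

Fix $\zeta$ with $\sup|F_\zeta-F_\xi|\le\eta$. Put $D=2Lr\ge H$ and

$$U(\zeta,Z)=\min\Big\{H/2,\ \inf\max\big(\Delta_\eta(\zeta),\ \langle|Z\theta|>D\rangle-D\big)\Big\}.$$

We claim that

$$P(U\le\eta)\le e^{-kL^2}.\tag{6}$$

By exchangeability, we may order the entries of $\zeta$ like those of $\xi$. Then $|\zeta_i-\xi_i|\le C\eta$ if $|\xi_i|\le a+2$. Otherwise $\zeta_i$ has the sign of $\xi_i$ and modulus above $a+1$. On $\mathcal G$ the bad rows contribute $O(\eta)$, so every triple has $\Delta_H(\xi)\le\Delta_\eta(\zeta)+C\eta$. By (i), $U=H/2$ with probability at least $1/2$, whence $EU\ge H/4$.

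Let $U^{(i)}$ be the value of $U$ after row $i$ of $Z$ is resampled. If $U=H/2$, then $U^{(i)}\le U$. Otherwise take a nearly optimal triple. It has at most $2nD$ rows with $|(Z\theta)_i|>D$.

At this triple, resampling row $i$ changes the maximum by at most $C/n$. The change is at most $CD/n$ unless one of the following occurs:

- the old value of $|(Z\theta)_i|$ exceeds $D$;
- the new value exceeds $D$, which has probability at most $2e^{-2L^2}\le D$;
- $\zeta_i$ is within $D$ of one of the six cut points in $\Delta_\eta$, which holds for at most $CnD$ indices since $d_K(\zeta,\Phi)\le D$.

Consequently $\sum_iE[(U^{(i)}-U)_+^2\mid Z]\le CD/n$. By [BLM03, Corollary 3], an almost sure bound $b$ on this sum implies $P(U<EU-x)\le e^{-x^2/(4b)}$. Since $nH^2/D\ge kL^7/2$, (6) follows.

**(iii)** *A union bound over the coordinates in $J$.*

For each $J$ of size $k$, take an $n^{-3}$-net of the ball of radius $r$ in $\mathbb R^J$. There are at most $e^{CkL}$ pairs $(J,\delta')$ with $\delta'$ in the net. For each pair put $\zeta=(e-X\delta')/\kappa_{\delta'}$.

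The variables $\zeta_1$ and $\xi_1$ are standard normal. Their difference has standard deviation at most $2r$ and is independent of their sum. So the events $\{\zeta_1\le t\}$ and $\{\xi_1\le t\}$ have equal probabilities, and their symmetric difference has probability at most $Cr$. By Lemma A.2 with $L'=L^2$, w.o.p. $\sup|F_\zeta-F_\xi|\le\eta$ for all pairs.

Let $Z^J$ be $Z$ with the columns in $J\setminus S$ replaced by independent copies. It has the law of $Z$ and is independent of $(\xi,\zeta)$. By (6), w.o.p. $U(\zeta,Z^J)>\eta$ for all pairs.

Suppose now that some $\delta$ as in the lemma has $Q(\bar z)+\lambda\|\delta_{J^c}\|_1\le v$. Take the net point nearest to $\delta_J$, and the triple

$$\theta=\delta_{J^c}/\kappa_{\delta_J},\qquad \mu=\mathrm{Med}(\bar z),\qquad \sigma=\mathrm{MAD}(\bar z).$$

Here $Z^J\theta=Z\theta$. W.o.p. all entries of $X$ and $e$ are at most $L$ in modulus, so $\|\zeta-Z\theta-\bar z\|_\infty\le1/n$ and $\Delta_\eta(\zeta)\le C/n\le\eta$. By Lemma A.3(ii), $\langle|Z\theta|>D\rangle\le T^2\tau/r^2\le D$. Thus $U(\zeta,Z^J)\le\eta$, a contradiction. ∎

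### Proof of Theorem 3.1

All statements below hold w.o.p. Both $\tau$ and $s\lambda^2$ are polynomially small.

**Step 1.** *A first bound.*

Comparison with $\beta_0$ gives $\|\hat\beta\|_1\le\|\beta_0\|_1+2/\lambda$, and hence $\|\hat\delta\|_1\le2\sqrt s\|\hat\delta\|+2/\lambda$. The right side of (4) at $\hat\delta$ is thus $o(1)$. The same comparison then yields

$$(c_\alpha-o(1))(1+\|\hat\delta\|^2)\le c_\alpha+o(1)+\lambda\sqrt s\|\hat\delta\|,$$

so $\|\hat\delta\|=o(1)$.

Let $R$ be the right side of (5) at $\hat\delta$. Then $\lambda\|\hat\delta\|_1\le C(R+s\lambda^2)$. Comparing with $\beta_0+\delta^*$ and using (4) and Lemma A.1 gives

$$R\le CL\{n^{-1/2}+\tau^{1/3}(R+s\lambda^2)^{2/3}\}.$$

Also $n^{-1/2}\le(\tau s\lambda^2)^{1/2}$. If $\ell<(1+\nu)/4$, then $\tau\le n^{-c}s\lambda^2$. So $R=o(s\lambda^2)$, which proves (i) in this range.

Assume henceforth that $\ell\ge(1+\nu)/4$. Then $s\lambda^2\preceq\tau$ and $R\preceq\tau$. Hence there is a $T$ as in Lemma A.4 such that $\lambda\|\hat\delta\|_1$, $\|\hat\delta\|^2$ and $\|\delta^*\|^2$ are all at most $T$.

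**Step 2.** *The sharp upper bound.*

Fix a small $\varepsilon>0$, and put $\vartheta=n^{-\varepsilon/2}$ and

$$r=\max(\|\hat\delta\|,\|\delta^*\|,n^\varepsilon\tau)\in[T,\sqrt T].$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the moduli of the coordinates of $\hat\delta_{S^c}$. For $1\le m\le p-s$, let $J$ consist of $S$ and the positions of $\gamma_1,\dots,\gamma_m$. Put $\rho_m=\max(\|\hat\delta_{J^c}\|,T)$.

With $\bar z=(e-X\hat\delta)/\kappa_{\hat\delta_J}$, we have $Q(e-X\hat\delta)=(1+\|\hat\delta_J\|^2)Q(\bar z)$ and $|Q(\bar z)-c_\alpha|\preceq\tau$. Lemma A.4 therefore gives

$$O(\hat\beta)\ge v_*+\Psi(\hat\delta_J)-n^{o(1)}\big(\sqrt{r(s+m)/n}+\tau^2+\lambda\rho_m\big).$$

On the other hand, the vectors $\beta_0+\delta^*+\kappa_{\delta^*}\theta$, with $\theta$ supported on $S^c$, show that

$$\inf O\le\kappa_{\delta^*}^2V+\lambda\|\beta_0+\delta^*\|_1\le v_*+\Psi(\delta^*)+n^{o(1)}\tau^2.$$

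The unknown level $v_*$ cancels. Use (5), together with $1/n\preceq\tau^2$, $\sqrt{r/n}=\lambda\sqrt{r\tau}\le\vartheta\lambda r$ and $\sqrt s\lambda\le Cr$, to obtain

$$\|\hat\delta_J-\delta^*\|^2+\lambda m\gamma_m\preceq\vartheta\lambda r\sqrt m+\vartheta r^2+\lambda\rho_m.\tag{7}$$

Let $m\ge m_0:=\lceil1/\vartheta\rceil$ and $x=\sqrt m\,\gamma_m$. Since $\rho_m\le r$, (7) gives

$$x^2+\lambda\sqrt m\,x\preceq\vartheta r^2+\lambda\sqrt m\,\sqrt\vartheta\,r.$$

Hence $x\preceq\sqrt\vartheta\,r$. Summing $\gamma_m^2\preceq\vartheta r^2/m$ over $m_0\le m\le p-s$ gives $\rho_{m_0}^2\preceq\vartheta r^2$.

Inserting this into (7) with $m=m_0$ gives $\|\hat\delta-\delta^*\|^2\preceq\sqrt\vartheta\,r^2$. Thus $\|\hat\delta-\delta^*\|=o(r)$, and so

$$\|\hat\delta-\delta^*\|=o\big(\|\delta^*\|+n^\varepsilon\tau\big).$$

If $\ell<(2+\nu)/6$, then $n^\varepsilon\tau=o(\|\delta^*\|)$ for small $\varepsilon$, and (i) is proved. Otherwise $\sqrt s\lambda\preceq\tau$, and $\|\hat\delta\|\le n^\varepsilon\tau$ for every fixed $\varepsilon>0$. The remaining steps treat this case, in which $n^{-1/3}\preceq\tau$.

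**Step 3.** *An overfitted competitor.*

Put $\Lambda=2\log(p\lambda^2)$, which is of order $L$, and $\bar\tau=\Lambda\tau$. The function $\Gamma(x)=Kx^{2/3}-x$ has its unique maximum on $[0,\infty)$ at $x_*=8K^3/27$. We show that

$$\inf O\le\lambda\|\beta_0\|_1+c_\alpha-(\Gamma(x_*)-o(1))\bar\tau.\tag{8}$$

Choose $h_1,h_2$, constant multiples of $\bar\tau$, that give equality in (3) and satisfy $\frac23(f_1h_1^3+f_2h_2^3)=x_*^2\bar\tau^3$. Put $h_0=\bar\tau/\sqrt L$, $b_1=q-h_1$ and $b_2=\alpha b_1+h_0$.

Keeping signs, move the errors with $b_1<|e_i|\le q+h_0$ to modulus $b_1$, and those with $b_2-h_2<|e_i|\le b_2$ to modulus $b_2$. Call the result $e+v$. Since $d_K(e,\Phi)\le L/\sqrt n=o(h_0)$, we have $\|v\|\sim x_*\sqrt n\,\bar\tau^{3/2}$. Moreover, $e+v$ has median $o(h_0)$, and more than half of its entries have modulus at most $b_1$.

Choose a set $A$ of $\lceil nL^4\bar\tau\rceil=n^{o(1)}\lambda^{-2}$ rows, depending only on $e$, that contains the support of $v$. Lemma 2.1 gives $u$, supported on $S^c$ and depending only on $e$ and these rows, such that

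$$(Xu)_A=-v_A,\qquad \lambda\|u\|_1\le(x_*+o(1))\bar\tau,\qquad \|u\|\le C\bar\tau/L^2.$$

The other rows are independent of $u$, so they satisfy $|x_i'u|\le C\bar\tau/L=o(h_0)$.

Hence $e-Xu$ has median $o(h_0)$ and MAD at most $b_1+o(h_0)$. It retains only indices with $|e_i|\le b_2-h_2$. Therefore

$$Q(e-Xu)\le c_\alpha-2a^2f_2(\alpha h_1+h_2)+o(\bar\tau)=c_\alpha-Kx_*^{2/3}\bar\tau+o(\bar\tau),$$

which proves (8).

**Step 4.** *Matching the competitor.*

Put $x=\lambda\|\hat\delta\|_1/\bar\tau\preceq1$. By Step 2, $\lambda\|\hat\delta_S\|_1\le\lambda\sqrt s\,n^\varepsilon\tau=o(\tau)$ for small $\varepsilon$.

Apply Lemma A.3(i) with $t^2=\Lambda+6\varepsilon L$. As $\|\hat\delta\|\le n^\varepsilon\tau$, the second term of $\Omega(\hat\delta)$ is at most $2n^{-\varepsilon/2}\tau/\lambda$. Lemma 3.1 and (8) then give

$$K(t^2/\Lambda)^{1/3}x^{2/3}-x\ge\Gamma(x_*)-o(1).\tag{9}$$

Since $t^2/\Lambda\le1+C\varepsilon$ and $\varepsilon$ is arbitrary, $x\to x_*$. This is the formula for $\|\hat\beta_{S^c}\|_1$.

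Finally, suppose that $\|\hat\delta\|\le n^{-\varepsilon}\tau$. Then the same bound on the second term of $\Omega(\hat\delta)$, and hence (9), holds with $t^2=\Lambda-2\varepsilon L$. But the left side of (9) is at most $(t^2/\Lambda)\Gamma(x_*)\le(1-c\varepsilon)\Gamma(x_*)$, a contradiction. Hence $\|\hat\delta\|=n^{o(1)}\tau$. ∎

### Proof of Theorem 3.2

We may take $\varepsilon$ small. By a union bound over supports, w.o.p. $\|X\delta\|\le C\sqrt{nL}\,\|\delta\|$ for all $2n$-sparse $\delta$. Lemma 3.1 and $Q\ge0$ then give, for all $\lambda$,

$$O(\hat\beta)\ge O(\beta_0)-C(L\|\hat\delta\|^2)^{1/3}-CL/\sqrt n-\lambda\sqrt s\|\hat\delta\|.\tag{10}$$

**Small penalties: $\lambda\le n^{-1/2+\varepsilon}$.** Put $h=c_1\min(1,L\tau)$, with $\tau=\infty$ if $\lambda=0$. Starting from $\beta_0$, expel a layer of width $h$ as in part (ii) of the proof of Theorem 2.1. This lowers $Q$ by at least $ch$ and raises the penalty by at most $C\lambda h\sqrt{nh/L}\le C\sqrt{c_1}\,h$. For $c_1$ small, $\inf O\le O(\beta_0)-ch/2$.

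Since $\lambda\sqrt s\le1$ and $h\ge c_1n^{-2\varepsilon}$, (10) forces $\|\hat\delta\|\ge ch^{3/2}/\sqrt L$. This proves (ii), and also (i) in this range.

**Large penalties: $\lambda\sqrt s\ge n^{-\varepsilon}$.** Shrinking the nonzero coordinates of $\beta_0$ by $n^{-2\varepsilon}/\sqrt s$ shows that

$$\inf O\le O(\beta_0)+Cn^{-4\varepsilon}-n^{-2\varepsilon}\lambda\sqrt s.$$

For small $\varepsilon$, this contradicts (10) if $\|\hat\delta\|\le(s/n)^{1/3}$.

**Intermediate penalties.** Here every solution has $\|\hat\beta\|_1\le\|\beta_0\|_1+2/\lambda\le n$. Round $\lambda$ up to a grid of mesh $n^{-2}$. Then $\hat\beta$ remains a solution with tolerance $2/n$. The grid has polynomial size, so it suffices to show that the largest failure probability of (i) at a grid point is $O(n^{-A})$ for every $A$.

If not, choose a subsequence of worst grid points along which the failure probability exceeds some $n^{-A}$ and $-\log\lambda/\log n$ converges. The limit lies in $[\nu/2+\varepsilon,1/2-\varepsilon]$. Along this subsequence, Theorem 3.1 gives w.o.p.

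$$\|\hat\delta\|\ge n^{-o(1)}\max(\sqrt s\lambda,\tau)\ge n^{-o(1)}(s\lambda^2\tau)^{1/3}=n^{-o(1)}(s/n)^{1/3},$$

a contradiction. ∎
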